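# Safe Policy Improvement with k Decision Points: Coverage Determines Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation for improving current practice is easiest to adopt when it is short: override the behavior policy at a few states and defer to it everywhere else. We determine how well the best $k$ overrides can be found. The answer is governed by the concentrability coefficient $C$, measured only at the overridden states. In every finite discounted MDP, a polynomial-time algorithm using $tk$ overrides recovers a fraction $t/(t+C)$ of the gain of any $k$ overrides with concentrability $C$. Beating this trade-off by a factor $C^{\varepsilon}$ is NP-hard. The algorithm rests on an exact identity: a determinantal lottery over short sublists of any policy has the same occupancy measure as a mixture of that policy with the behavior policy. The guarantee also holds, up to an additive $\epsilon$, when the MDP and the behavior policy are unknown and only $\tilde O(k(k+H)/\epsilon^2)$ logged trajectories are given, where $H$ is the effective horizon. This sample size does not depend on the numbers of states and actions or on $C$. With high probability, the output is no worse than the behavior policy.

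## 1 Introduction

Safe policy improvement (SPI) uses logged trajectories to build a policy that does at least as well as the one that produced them. In medicine and similar settings, people must review the new policy before anyone follows it. Sharma et al. (2024) therefore proposed Decision Points RL (DPRL), which recommends actions at selected states and defers to the behavior policy elsewhere. Their stated aim is a small number of high-value changes that a clinician can inspect.

The theory of DPRL does not yet reach that aim. It bounds how much the output can lose. It gives no lower bound on the improvement, and its count threshold selects states by frequency rather than by value. We study the question that remains: *if only $k$ changes will be reviewed, how much improvement can be obtained, and can those changes be found efficiently?*

The difficulty is that changes interact. One change can make another worthless by diverting trajectories away from it. A group of changes can be valuable only when all of them are made. The gain is neither submodular nor supermodular, and we show that in general it cannot be approximated even within a nearly exponential factor.

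Our starting point is that coverage limits these interactions. Offline learning already restricts attention to competitors whose decisions are represented in the data. The same restriction turns out to make selection tractable, and it determines the best possible approximation ratio.

We make four contributions. (i) We prove that any policy with total coverage cost $\Gamma$ contains $k$ overrides that retain a fraction $k/(k+\Gamma)$ of its gain, for every discount factor. (ii) We give a polynomial-time algorithm that meets this bound against all competitors simultaneously. (iii) We prove that its trade-off between size and gain is optimal up to $C^{o(1)}$ unless P = NP. (iv) We obtain the guarantee from logged data, without knowing the behavior policy and with no slack in the safety bound.

## 2 Related Work

**Safe Policy Improvement.** Thomas et al. (2015) deploy a candidate only when a lower confidence bound certifies it, and our last step does the same. SPIBB (Laroche et al., 2019) and its refinement by Wienhöft et al. (2023) copy a known baseline on rarely observed pairs. DPRL replaces the copy by deferral and plans in a semi-MDP on its decision points. We take the policy class from DPRL, and a semi-MDP of this kind appears in our statistical analysis. None of these works optimizes under a budget on the number of changes.

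**Coverage in Offline RL.** Occupancy ratios and mixtures with the current policy appear in Kakade and Langford (2002). Single-policy concentrability characterizes the sample complexity of tabular offline RL (Rashidinejad et al., 2021; Li et al., 2024). Here it characterizes computational complexity, even when the MDP is known.

**Sparse Changes to a Policy.** Tsirtsis et al. (2021) limit the number of actions changed along one trajectory, a constraint that dynamic programming can handle. Closer to our problem, Peng (2026) uses first- and second-order sensitivity bounds to certify the rounding of a continuous policy to a sparse binary one. Our guarantee is multiplicative, holds against every competitor, and does not involve the discount factor.

The closest approximation result we know is for assortment selection under the Markov chain choice model. There Désir et al. (2020) obtain a ratio of $1/2-\epsilon$ and prove APX-hardness; see also Udwani (2021). In our terms, that model has one possible override per state, and every override ends the episode. We allow any number of interacting overrides per episode.

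**Determinantal Methods.** Our lottery is modeled on volume sampling for matrix approximation (Deshpande et al., 2006), and its derandomization follows Deshpande and Rademacher (2010). Splitting a randomized policy into deterministic ones is classical (Feinberg and Rothblum, 2012). What we add is control of the number of overrides in every component. Our statistical analysis combines the bijection behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951) with Wilson's (1996) algorithm. Grünewälder and Obermayer (2011) earlier studied value estimation by conditioning on transition counts.

## 3 Background

We consider a finite MDP with states $\mathcal S$, start state $s_0$, rewards in $[0,1]$ and discount $\gamma$. Action sets may depend on the state. Write $H=1/(1-\gamma)$, and normalize values as $\rho(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t$.

We use the equivalent *stopped* process. After each step it stops with probability $1-\gamma$. On stopping, it enters a terminal state $\top$ with probability equal to that step's reward, and a terminal state $\bot$ otherwise. Then $\rho(\pi)=\Pr_\pi(\top)$. Let $P$ be the transition kernel of the stopped process and $d^\pi(s)$ the expected number of visits to $s$. The behavior policy $\pi_b$ is stationary, and $\mu(s,a)=d^{\pi_b}(s)\pi_b(a|s)$.

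A **list** $\pi$ is a partial map from states to actions. It plays $\pi(s)$ on its domain, whose elements are its *decision points*. Elsewhere it plays DEFER, which draws an action from $\pi_b$. Its size $|\pi|$ is the number of decision points. The empty list $\emptyset$ is the behavior policy. Define

$$
g(\pi)=\rho(\pi)-\rho(\pi_b),\qquad
C(\pi)=\max_{s\in\operatorname{dom}\pi}\frac{d^\pi(s)}{\mu(s,\pi(s))},\qquad
\Gamma(\pi)=\sum_{s\in\operatorname{dom}\pi}\frac{d^\pi(s)}{\mu(s,\pi(s))},
$$

with $0/0=0$. These are the *gain*, the *concentrability* and the *coverage cost*. They satisfy $\Gamma(\pi)\le|\pi|\,C(\pi)$. States where $\pi$ defers contribute to neither $C$ nor $\Gamma$.

The occupancy vector $x_\pi$ records the expected number of uses of each state-action pair, with DEFER counted as a separate action. Both $g$ and $\Gamma$ are affine functions of $x_\pi$. Running times are measured in the length of the rational input.

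## 4 Challenges with Prior Algorithms

**Count thresholds.** Suppose trajectories cross a long corridor where two equally likely actions have the same effect. They then enter one of $k$ equally likely final states. In each final state, the behavior chooses uniformly between a successful and an unsuccessful action. Correcting the final states raises the success probability from $1/2$ to $1$, with $C=2$. However, corridor pairs are observed $k$ times as often as final pairs. On a large dataset, any DPRL threshold that admits a useful state also admits the whole corridor.

**Greedy selection.** Replace the corridor by a single state with a rarely used exit action. The exit bypasses the final states and succeeds, after the same delay, with probability $1/2+1/k$. Forcing the exit gains about $1/k$, while correcting one final state gains about $1/(2k)$. Greedy selection forces the exit. After that, no single addition, deletion or swap helps. It obtains an $O(1/k)$ fraction of the best gain although $C=2$. Udwani (2021) gives a similar example for set functions.

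**Independent rounding.** One could compute a randomized policy and keep each override with the probability it is used. This fails when states can be revisited. Suppose the behavior almost always waits at a state where acting once would secure the reward. Overriding with probability $1/H$ per visit captures about half of the gain. Keeping the override with probability $1/H$ captures a $1/H$ fraction.

## 5 Method

Our algorithm, Budgeted Decision Points (BDP), first plans without a size constraint and then shortens the resulting list.

**Known Model.** Permit overrides at pairs with $\mu(s,a)>0$. Compute

$$
\eta^*=\max_\pi\frac{g(\pi)}{k+\Gamma(\pi)}\tag{1}
$$

and a list $\pi$ attaining it. The maximum is over lists of any size, so it is a linear-fractional program over occupancy vectors. Its solution is an optimal policy when each use of an override $(s,a)$ pays a toll $\eta^*/\mu(s,a)$ and deferring is free.

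Discard the entries that $\pi$ never visits, and let $T$ be the remaining domain. If $|T|\le k$, no shortening is needed. Otherwise, for $B\subseteq T$, let $P_B$ be the transition matrix on $\mathcal S$ of the sublist $\pi|_B$. Set

$$
r_s=\frac{d^\pi(s)}{d^{\pi_b}(s)},\qquad
w(B)=\det(I-P_B)\prod_{s\in B}r_s .\tag{2}
$$

Draw $B$ with probability proportional to $w(B)$ among all subsets of size $k-1$ or $k$. BDP makes this draw deterministic by the method of conditional expectations, with objective $g$. It returns the better of the resulting list and $\emptyset$.

**Logged Data.** Now the input is $n$ independent stopped trajectories of $\pi_b$ and a confidence level $\delta\in(0,1)$. Complete episodes can be put in this form by simulating the stopping coins. Let

$$
L=\log(4nH/\delta),\qquad \beta=\sqrt{8L/n}.
$$

1. Form the maximum-likelihood estimates of $P$ and $\pi_b$ on all observed states. Hats denote quantities in this empirical MDP.
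2. Permit an override $(s,a)$ if at least two trajectories stop immediately after that pair.
3. Solve (1) in the empirical MDP. Shorten the solution as above to a list $\sigma$, using the affine objective
$$
J(\sigma)=\hat g(\sigma)-8\beta\big(k+\hat\Gamma(\sigma)\big).
$$
4. Return $\sigma$ if $J(\sigma)>0$, and $\emptyset$ otherwise.

The estimate of $\pi_b$ is used only for planning. The returned list defers to the true behavior policy.

## 6 Analysis

Full proofs are in Appendix A. We begin with the identity behind the shortening step.

**Theorem 1 (Sparsification).** *Let $\pi$ be a list with $\Gamma(\pi)<\infty$, let $k\ge1$ be an integer, and put $\theta=k/(k+\Gamma(\pi))$. There is a random sublist $\sigma$ of $\pi$, always of size at most $k$, such that*

$$
\mathbb E\,x_\sigma=\theta\,x_\pi+(1-\theta)\,x_\emptyset .
$$

*For any affine function $J$ of the occupancy vector, a deterministic polynomial-time algorithm finds a sublist with $|\sigma|\le k$ and $J(\sigma)\ge\theta J(\pi)+(1-\theta)J(\emptyset)$.*

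**Proof sketch.** For every $z>0$, drawing $B$ with weight $z^{|B|}w(B)$ gives mean occupancy $(x_\emptyset+zx_\pi)/(1+z)$. This follows from Cramer's rule. Comparing coefficients of $z^k$ leaves only sets of size $k-1$ and $k$. The row of $P_B$ for DEFER contains a $\pi_b(\pi(s)|s)$ share of the row for the override, which bounds the ratio of the total weights of the two sizes.

**Discussion.** The lottery does not depend on the rewards. In expectation it keeps the same fraction of the effect of $\pi$ on every outcome, including costs and side effects.

The fraction is optimal up to a factor of two, and asymptotically optimal when $k\ll\Gamma$. To see this, take $N\ge k$ equally likely final states in which the behavior errs with small probability. Correcting all of them has $\Gamma\approx N$, and any $k$ corrections obtain a fraction $k/N$ of the gain.

**Theorem 2 (Approximation).** *Given the MDP, $\pi_b$ and $k$, BDP runs in polynomial time and returns a list $\sigma$ with $|\sigma|\le k$ such that, for every list $\pi$,*

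$$
g(\sigma)\ \ge\ \frac{k}{k+\Gamma(\pi)}\,g(\pi).
$$

*In particular, if $g(\pi)\ge0$, $C(\pi)\le C$ and $k\ge t|\pi|$, then $g(\sigma)\ge\frac{t}{t+C}\,g(\pi)$.*

At equal size, the ratio is $1/(1+C)$. A list longer by a factor $C/\epsilon$ obtains a $1-\epsilon$ fraction of the gain. Neither statement involves the horizon or the size of the MDP. The next theorem shows that the whole trade-off is nearly optimal.

**Theorem 3 (Hardness).** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$.*

*(a) Let $C$ be a sufficiently large constant and let $1\le t\le C^{1-\varepsilon}$. Given an MDP, $\pi_b$, $k$ and $G>0$, it is NP-hard to distinguish these cases:*

- *Some list has $|\pi|\le k$, $C(\pi)\le C$ and $g(\pi)\ge G$.*
- *Every list with $|\sigma|\le tk$ has $g(\sigma)<C^{\varepsilon}\,(t/C)\,G$.*

*(b) With no bound on concentrability, it is NP-hard to approximate $\max_{|\pi|\le k}g(\pi)$ within a factor $2^{-|\mathcal S|^{1-\varepsilon}}$.*

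**Proof sketch.** We place $h$ copies of a projection game with alphabet size $q$ in series. The behavior passes each copy with probability $1/2$. A good labeling gives a short list that passes each copy with probability near one, at concentrability $2^hq$. If no good labeling exists, every short list has overall success probability at most $2\cdot2^{-h}$. The games of Minzer and Zheng (2024) allow $q$ to exceed $t$ by only a small power of $C$.

The positive result survives when everything must be learned.

**Theorem 4 (Learning).** *For every MDP, $\pi_b$, $n$, $k$ and $\delta$, BDP runs in polynomial time on the logged data and returns a list $\hat\sigma$ with $|\hat\sigma|\le k$. With probability at least $1-\delta$, we have $g(\hat\sigma)\ge0$ and*

$$
g(\hat\sigma)\ \ge\ \frac{k}{k+\Gamma(\pi)}\,g(\pi)-68\,k\sqrt{\frac Ln}-3\sqrt{\frac{kHL}{n}}
$$

*for all lists with $|\pi|\le k$. For lists of arbitrary size, the same bound holds with $2\Gamma(\pi)$ in place of $\Gamma(\pi)$.*

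**Proof sketch.** The empirical MDP may contain many states seen only once, so it cannot be accurate state by state. We show instead that its transition probabilities between the decision points of a list are conditional expectations of Monte Carlo estimates. They therefore concentrate at least as well. This gives $|\hat g(\sigma)-g(\sigma)|\le8\beta(k+\hat\Gamma(\sigma))$ for all permitted lists of size at most $k$. The error is proportional to the denominator of (1), and the lottery has expected coverage cost at most $k$.

**Comparison to baselines.** In our normalization, the bound stated for DPRL with count threshold $N_\wedge$ is $g\ge-H\sqrt{\log(K/\delta)/N_\wedge}$, where $K$ is the number of pairs above the threshold. The SPIBB bounds also allow a loss. They require $\pi_b$ and depend on the size of the state space. Theorem 4 allows no loss on its high-probability event, guarantees a share of the available gain, and enforces a chosen list length. Pessimistic value iteration (Li et al., 2024) has optimal sample complexity for unrestricted policies, but it may change the behavior at every state.

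## 7 Limitations and Discussion

Theorems 2 and 3 leave a gap of $C^{o(1)}$. We do not claim that the sample size in Theorem 4 is optimal, and its quadratic dependence on $k$ may be avoidable. The analysis assumes discrete Markov states and a stationary behavior policy with no private information. Safety is certified for the returned list as a whole, so a list edited by a reviewer must be checked again. The same data suffice for this, because $J$ is a lower bound on $g$ for all permitted lists of size at most $k$ simultaneously. We report no experiments.

## 8 Conclusion and Future Work

The approximability of the best $k$ changes to a behavior policy is $C^{-1+o(1)}$. The ratio $1/(1+C)$ is attained by tolled planning followed by determinantal rounding, and it can be achieved safely from logged trajectories. A natural next problem is to let one list entry cover a region of a continuous state space. Such an entry changes many rows of the transition kernel together, so the multilinearity used here no longer applies.

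## A Proofs

### A.1 Sparsification and approximation

This subsection uses only one property of the model: every permitted list reaches a terminal state almost surely, from every state. The results therefore also apply to the empirical MDP, as checked in A.3.

Fix a list $\pi$ with domain $T$. For $B\subseteq T$, write $x_B$ for the occupancy of $\pi|_B$ and $D_B=\det(I-P_B)$. For any substochastic matrix $Q$, the polynomial $\det(I-zQ)$ equals one at $z=0$ and has no root in $[0,1)$. Hence $\det(I-Q)\ge0$. Termination gives $D_B>0$.

**Lemma 5.** *Consider the policy that plays $\pi(s)$ with probability $p_s$ at each visit to $s\in T$, and otherwise defers. Let $P^p$ be its transition matrix and $x^p$ its occupancy. If $B$ contains each $s\in T$ independently with probability $p_s$, then*

$$
\det(I-P^p)=\mathbb E\,D_B,\qquad \det(I-P^p)\,x^p=\mathbb E[D_B\,x_B].
$$

**Proof:** The rows of $I-P_B$ are independent, and their means are the rows of $I-P^p$. Multilinearity gives the first identity and the corresponding identity for every cofactor.

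The expected number of visits to $s$ under $\pi|_B$ is $(I-P_B)^{-1}(s_0,s)$. Multiplied by $D_B$, this is the cofactor obtained by deleting row $s$ and column $s_0$. That cofactor is independent of the event $s\in B$. Multiplying it by the indicator of $s\in B$, or of $s\notin B$, and taking expectations gives the override and DEFER coordinates of the second identity. $\square$

**Lemma 6.** *For $s\in T\setminus B$, we have $D_B\ge\pi_b(\pi(s)|s)\,D_{B\cup\{s\}}$.*

**Proof:** Row $s$ of $I-P_B$ is $\sum_a\pi_b(a|s)\big(e_s-P(\cdot|s,a)\big)$, restricted to $\mathcal S$. Expand the determinant linearly in this row. Every term is nonnegative, and the term $a=\pi(s)$ is the right-hand side. $\square$

**Proof of Theorem 1:** Deleting entries with $d^\pi(s)=0$ changes neither $x_\pi$ nor $\Gamma(\pi)$. After this deletion, $0<r_s<\infty$ on $T$. If $|T|\le k$, choose $\pi$ with probability $\theta$ and $\emptyset$ otherwise. The better of the two satisfies the claim about $J$. Assume now that $|T|>k$.

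*The identity.* For $z>0$, the vector $(x_\emptyset+zx_\pi)/(1+z)$ satisfies the flow equations of the MDP. At $s\in T$, it gives the override the share $p_s=zr_s/(1+zr_s)$ of the visits. The flow equations of a fixed policy have a unique solution, so this vector equals $x^p$.

Under these $p_s$, the probability of $B$ is proportional to $z^{|B|}\prod_{s\in B}r_s$. Lemma 5 therefore gives

$$
(1+z)\sum_Bz^{|B|}w(B)\,x_B=(x_\emptyset+zx_\pi)\sum_Bz^{|B|}w(B).
$$

Let $Z_j=\sum_{|B|=j}w(B)$. Comparing coefficients of $z^k$,

$$
\sum_{|B|\in\{k-1,k\}}w(B)\,x_B=Z_k\,x_\emptyset+Z_{k-1}\,x_\pi .
$$

Thus the lottery in Section 5 has mean occupancy $\theta'x_\pi+(1-\theta')x_\emptyset$, where $\theta'=Z_{k-1}/(Z_{k-1}+Z_k)$.

*The mixing weight.* By Lemma 6,

$$
w(B\cup\{s\})\le w(B)\,\frac{r_s}{\pi_b(\pi(s)|s)}=w(B)\,\frac{d^\pi(s)}{\mu(s,\pi(s))}.
$$

Sum over $|B|=k-1$ and $s\in T\setminus B$. Each set of size $k$ appears $k$ times, so $kZ_k\le\Gamma(\pi)Z_{k-1}$. Hence $\theta'\ge\theta$. Replacing the draw by $\emptyset$ with probability $1-\theta/\theta'$ proves the first claim.

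*Derandomization.* Let $Y,F\subseteq T$ be disjoint. Put $p_s=1$ on $Y$, $p_s=zr_s/(1+zr_s)$ on $F$, and $p_s=0$ elsewhere. Lemma 5 gives

$$
\sum_{Y\subseteq B\subseteq Y\cup F}z^{|B|}w(B)\,(1,x_B)
=\prod_{s\in Y}zr_s\prod_{s\in F}(1+zr_s)\ \det(I-P^p)\,(1,x^p).
$$

The right side takes one determinant and one linear solve. The left side is a polynomial of degree at most $|T|$, so interpolation recovers its coefficients. Those of $z^{k-1}$ and $z^k$ give the probability of any partial choice of entries and the conditional mean of $J$ given that choice.

Decide the entries one at a time, always taking a branch of positive probability with the largest conditional mean. The result has $J\ge\theta'J(\pi)+(1-\theta')J(\emptyset)$. The better of this list and $\emptyset$ satisfies the second claim. $\square$

**Proof of Theorem 2:** The nonnegative solutions of the flow equations form a polytope whose vertices are occupancies of deterministic stationary policies (Altman, 1999). Here those policies are the lists. A ratio of affine functions with positive denominator attains its maximum at a vertex. Its maximum value $\eta^*$ is computable by linear programming (Charnes and Cooper, 1962). Solving the MDP with objective $g-\eta^*\Gamma$ then gives a list $\pi^*$ attaining (1).

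Theorem 1 with $J=g$ yields $g(\sigma)\ge k\,g(\pi^*)/(k+\Gamma(\pi^*))=k\eta^*$. This is the first claim. The second follows from $\Gamma(\pi)\le|\pi|C\le kC/t$. $\square$

### A.2 Hardness

A *projection game* consists of a bipartite graph with sides $V_1,V_2$, label sets $\Sigma_1,\Sigma_2$, and a map $\phi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$. The value of the game is the largest fraction of edges that one labeling satisfies.

**Theorem 7 (Minzer and Zheng, 2024).** *For all $\varepsilon',\tau>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish projection games with label sets of size at most $q$ and value at least $1-\tau$ from those with value at most $q^{-1+\varepsilon'}$.*

**Proof of Theorem 3:** Take a game with $N$ vertices, none isolated. Let $\nu_v$ be the fraction of edges incident to $v\in V_2$. Replace $v$ by $\lceil N\nu_v\rceil$ copies, and use a uniformly random copy whenever an edge at $v$ is drawn. Each copy is then drawn with probability at most $1/N$. There are at most $2N$ left vertices and copies in total. Labeling the copies separately amounts to a randomized labeling of the original game, so the value does not change.

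*Construction.* The MDP has $h$ stages with disjoint state sets. Each stage takes three steps.

1. An entry state with one action moves to the left endpoint $u$ of a uniformly random edge.
2. At $u$, the actions are the labels $a\in\Sigma_1$, and $\pi_b$ is uniform. The MDP draws a uniformly random edge $e$ at $u$ and a copy $v$ of its right endpoint. It moves to the state $(v,\phi_e(a))$.
3. At $(v,b)$, the actions are *pass* and *quit*, and $\pi_b$ is uniform. Passing leads to the next stage. Quitting leads to an absorbing state with reward zero.

Passing the last stage leads to an absorbing state with reward one. All other rewards are zero. A policy's value is $\gamma^{3h}$ times its probability of passing all stages, and we divide out this common factor. Then $\rho(\pi_b)=2^{-h}$. Each stage state can be visited at only one time, so discounting does not affect occupancy ratios.

*Completeness.* Suppose a labeling $\ell$ satisfies a $1-\tau$ fraction of the edges. In every stage, let $\pi$ play $\ell(u)$ at $u$ and pass at $(v,\ell(v))$. Then

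$$
|\pi|\le k:=2Nh,\qquad \rho(\pi)\ge(1-\tau)^h.
$$

For $\tau\le1/4$, this gives $g(\pi)\ge G:=(1-\tau)^h/3$.

The behavior enters stage $i$ with probability $2^{-(i-1)}$. It chooses $\ell(u)$ with probability at least $1/q$, and it passes with probability $1/2$. The occupancy ratios in stage $i$ are therefore at most $2^iq$, so $C(\pi)\le2^hq$.

*Soundness.* Suppose the value is at most $\kappa$, and let $|\sigma|\le tk$. Write $2Nt_i$ for the number of entries in stage $i$, so that $\sum_it_i\le th$. Condition on entering stage $i$. Let $B_v$ be the set of labels $b$ for which $(v,b)$ is a decision point in this stage. Let $A$ be the event that the state $(v,b)$ reached has $b\in B_v$.

The law of $v$ does not depend on the policy, so $\mathbb E|B_v|\le2t_i$. Label each $u$ as $\sigma$ would act there, and label each $v$ with a uniform element of $B_v$ when that set is nonempty. This randomized labeling shows that $\mathbb E[\mathbf 1_A/|B_v|]\le\kappa$. By Cauchy–Schwarz, $\Pr(A)\le\sqrt{2t_i\kappa}$.

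The stage is passed with probability at most $(1+\Pr(A))/2$. Multiplying over stages,

$$
\rho(\sigma)\le2^{-h}\exp\Big(\sum_i\sqrt{2t_i\kappa}\Big)\le2^{-h}\exp\big(h\sqrt{2t\kappa}\big).\tag{3}
$$

*Part (a).* Choose a power of two $q\in[tC^{\varepsilon/2},2tC^{\varepsilon/2})$, and let $h=\lfloor\log_2(C/q)\rfloor$. For large $C$ we have $h\ge1$, and $2^hq\le C$. Apply Theorem 7 with $\varepsilon'=\varepsilon/4$ and a rational $\tau\in(0,\varepsilon/8]$.

Since $1-\tau\ge4^{-\tau}$, we have $G\ge C^{-\varepsilon/4}/3$. Also $t\kappa=tq^{-1+\varepsilon/4}\le C^{-\varepsilon/4}$ and $h\le\log_2C$. For large $C$, the exponential factor in (3) is thus at most two, and

$$
g(\sigma)\le2^{-h}<2q/C<4tC^{\varepsilon/2-1}\le12\,C^{3\varepsilon/4}(t/C)\,G<C^\varepsilon(t/C)\,G.
$$

*Part (b).* Take $t=1$, $\tau=1/10$, and a constant $q$ for which $\kappa\le1/200$. By (3), the ratio of the optimal gains in the two cases is at most $3(e^{0.1}/1.8)^h\le3\,(0.62)^h$. The MDP has $O(Nh)$ states. Taking $h$ to be a sufficiently large fixed power of $N$ makes this ratio smaller than $2^{-|\mathcal S|^{1-\varepsilon}}$. $\square$

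### A.3 Learning

Write $n(s,a)$ for the number of logged visits to $(s,a)$. Every permitted list terminates in the empirical MDP. Indeed, from any observed state, follow a logged trajectory through that state. It either terminates or reaches a decision point, and a permitted override stops immediately with positive probability. The counts satisfy the flow equations of the empirical behavior policy, so $\hat\mu(s,a)=n(s,a)/n$.

**Lemma 8 (Random trails).** *Let a finite directed multigraph have three kinds of vertices: sources with one outgoing edge and no incoming edge, sinks with no outgoing edge, and interior vertices with equal, positive in- and out-degrees. Suppose its edges can be partitioned into trails, one from each source to a sink. In a uniformly random such decomposition, the endpoint of the trail from source $i$ has the law of the endpoint of a random walk from $i$ that chooses outgoing edges uniformly.*

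**Proof:** Order the sources with $i$ last, and traverse the trails in that order. This orders the outgoing edges at each interior vertex by time of use. The last edges form a forest directed toward the sinks, because their times increase along any path.

Conversely, fix orders whose last edges form such a forest. Run walkers from the sources in turn, each taking the first unused outgoing edge. By degree balance, every walker reaches a sink, and together they use all edges into sinks. Suppose some edge out of an interior vertex is unused. Then the last edge of that vertex is unused. If its head is interior, degree balance shows that the last edge of the head is also unused. Following the forest gives an unused edge into a sink, a contradiction.

So decompositions correspond bijectively to such orders. Every forest arises from $\prod_v(\deg^+(v)-1)!$ of them, and the forest of last edges is therefore uniform. Since trail $i$ is traversed last, the forest path from the head of its first edge stays on trail $i$ and ends at its sink. By Wilson's (1996) theorem, the path from a vertex in a uniform forest directed toward the sinks is distributed as the loop erasure of the random walk from that vertex. Loop erasure preserves the endpoint. $\square$

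Put $M=e^L=4nH/\delta$, so that $M\ge4$.

**Lemma 9 (Evaluation).** *Assume $k\beta\le1/4$. Fix a list $\sigma$ with domain $T$, where $|T|\le k$, and fix tolls $c:T\to[0,\infty)$. Let $U(s)$ be the probability of reaching $\top$ minus the expected total toll, under $\sigma$ started at $s$. Set $U(\top)=1$ and $U(\bot)=0$, and suppose $0\le U\le1$. Outside an event of probability at most $M^{-4k}$, the following holds. If the data contain at most $M$ steps and $\sigma$ is permitted, then*

$$
\Big|\hat\rho(\sigma)-\sum_{s\in T}\hat d^\sigma(s)c(s)-U(s_0)\Big|\le4\beta\big(k+\hat\Gamma(\sigma)\big).
$$

**Proof:** Add an origin $o$ that moves to $s_0$. Set $U(o)=U(s_0)$, $c(o)=0$ and $\hat d^\sigma(o)=1$. For $s\in T\cup\{o\}$, let $K_s$ be the law of the next point of $T\cup\{\top,\bot\}$ visited by $\sigma$ after $s$. Let $\hat K_s$ be the same law in the empirical MDP. Define

$$
u_s=K_sU=U(s)+c(s)\in[0,1],\qquad \xi_s=U-u_s,\qquad \lambda=k\beta .
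$$

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, each of the two functions $f=\pm\lambda\xi_s-\lambda^2\xi_s^2$ satisfies $K_se^f\le1$.

*Step 1: independent excursions.* Cut the logged trajectories at every visit to $T$. By the strong Markov property, the data can be generated from independent infinite stacks of i.i.d. behavior excursions. There is one stack for $o$. Each $s\in T$ has a *main* stack for first action $\sigma(s)$ and a second stack for the other first actions. At each visit to $s$, an independent coin selects the stack. Call the stack of $o$ a main stack too. Endpoints in the main stack of $s$ have law $K_s$.

The data consist of an initial segment of each stack, of length $n$ for $o$. When the data contain at most $M$ steps, there are at most $(M+1)^{2k}\le M^{3k}$ possible vectors of segment lengths.

*Step 2: fixed segment lengths.* Fix one such vector, without conditioning on the event that it occurs. Take the corresponding initial segments, and let $m_s$ be the length for the main stack of $s$. Form a multigraph with one source per excursion and one edge per transition. Its sinks are $T\cup\{\top,\bot\}$, and its interior vertices are the other visited states.

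The probability of a family of state sequences is a product of transition probabilities, so it depends only on this multigraph. Each family corresponds to the same number of trail decompositions, obtained by permuting parallel edges. Given the multigraph, the excursions are therefore distributed as a uniform decomposition.

Let $X$ be the sum of $f$ over the endpoints in the main segment of $s$. Let $\bar X$ be its conditional expectation given the multigraph. By Lemma 8, $\bar X$ is the sum, over the sources of this segment, of the random-walk expectation of $f$. Jensen's inequality and independence give $\mathbb Ee^{\bar X}\le\mathbb Ee^X\le1$. Hence $\Pr(\bar X>8kL)\le M^{-8k}$.

Take a union bound over the length vectors and the at most $2(k+1)\le M^k$ choices of $s$ and sign. The total failure probability is at most $M^{-4k}$.

For the realized length vector, the random walk at interior vertices is the empirical behavior chain. Thus $\bar X=m_s\hat K_sf$, where $m_s=n(s,\sigma(s))$ and $m_o=n$. Since $8kL/\lambda=n\beta$, we obtain

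$$
|\hat K_s\xi_s|\le\lambda\hat K_s\xi_s^2+\frac{n\beta}{m_s}.\tag{4}
$$

*Step 3: summing the errors.* All sums below run over $s\in T\cup\{o\}$. For any function $F$, telescoping in the empirical MDP gives

$$
\sum_s\hat d^\sigma(s)\big(\hat K_sF-F(s)\big)=\hat{\mathbb E}F(\text{terminal state})-F(o).\tag{5}
$$

With $F=U$, the quantity to be bounded equals $|\sum_s\hat d^\sigma(s)\hat K_s\xi_s|$. This is at most $\Delta:=\sum_s\hat d^\sigma(s)|\hat K_s\xi_s|$.

Because $0\le U(s)\le u_s\le1$,

$$
\hat K_s\xi_s^2=\hat K_sU^2-u_s^2-2u_s\hat K_s\xi_s\le\hat K_sU^2-U(s)^2+2|\hat K_s\xi_s|.
$$

Applying (5) with $F=U^2$ gives $\sum_s\hat d^\sigma(s)\hat K_s\xi_s^2\le1+2\Delta$. Now (4) implies

$$
\Delta\le\lambda(1+2\Delta)+\beta\big(1+\hat\Gamma(\sigma)\big).
$$

As $\lambda=k\beta\le1/4$, we conclude that $\Delta\le2\beta(k+1+\hat\Gamma(\sigma))\le4\beta(k+\hat\Gamma(\sigma))$. $\square$

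**Proof of Theorem 4:** The running time and size bound follow from A.1. If $k\beta>1/4$, then $J<0$ for all lists. BDP returns $\emptyset$ and the claims are trivial. Assume $k\beta\le1/4$, which implies $2k\le n$.

*Step 1: a comparator.* Let

$$
\eta=\max_{|\pi|\le k}\frac{g(\pi)}{k+\Gamma(\pi)},
$$

so that $0\le k\eta\le1$. If $\eta<8HL/n$, then $k\eta\le\sqrt{k\eta}\le3\sqrt{kHL/n}$. In that case the gain bound follows from safety, and the constructions involving $\pi'$ below are omitted.

Otherwise take a maximizer $\pi$, delete its unvisited entries, and charge tolls $c(s)=\eta/\mu(s,\pi(s))$. Consider the tolled MDP whose only choices are $\pi(s)$ and DEFER. Let the sublist $\pi'$ be optimal in it from every state, with value function $U$. Comparing with $\emptyset$ and with $\pi$ gives

$$
0\le U\le1,\qquad U(s_0)\ge\rho(\pi)-\eta\Gamma(\pi)=\rho(\pi_b)+k\eta .
$$

At a decision point of $\pi'$ we have $0\le U(s)\le1-c(s)$. Hence each of its pairs satisfies $\mu(s,a)\ge\eta\ge8HL/n$.

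*Step 2: four events.* Each of the following fails with probability at most $\delta/4$.

(i) *The data contain at most $M$ steps.* This is Markov's inequality.

(ii) *Every permitted pair is heavy*, meaning $\mu(s,a)/H\ge M^{-2}$. The last pair of a trajectory has distribution $\mu/H$. So the probability that two trajectories end at the same light pair is at most $\binom n2M^{-2}\le\delta/4$.

(iii) *The conclusion of Lemma 9 holds for $(\pi',c)$, and for every list of at most $k$ heavy pairs with zero tolls.* There are at most $M^2$ heavy pairs. The number of cases is thus at most $(M^2+1)^k+1\le M^{3k}$, and the failure probability is at most $M^{-k}\le\delta/4$.

(iv) *Every pair of $\pi'$ is permitted and satisfies $\hat\mu\ge(1-\alpha)\mu$*, where $\alpha=2\sqrt{HL/(n\eta)}<1$. The number of trajectories ending at such a pair is binomial with mean at least $8L$. By Chernoff's bound, it is below two with probability at most $e^{-L}$. The number $X$ of visits to the pair in one trajectory satisfies $\mathbb EX^2\le2H\mu$, since the expected remaining length at each visit is $H$. The lower-tail inequality for independent nonnegative variables (Maurer, 2003) gives

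$$
\Pr\big(\hat\mu<(1-\alpha)\mu\big)\le\exp\Big(-\frac{n\alpha^2\mu^2}{2\,\mathbb EX^2}\Big)\le e^{-L}.
$$

The total failure probability is at most $2k/M\le\delta/4$.

Assume from now on that all four events hold.

*Step 3: safety.* Apply Lemma 9 to any permitted list $\sigma$ of size at most $k$, and to $\emptyset$. This gives

$$
|\hat g(\sigma)-g(\sigma)|\le8\beta\big(k+\hat\Gamma(\sigma)\big).
$$

Therefore $g(\sigma)\ge J(\sigma)$, and the final check in BDP ensures $g(\hat\sigma)\ge0$.

*Step 4: gain.* Let $\hat\pi$ attain the empirical optimum $\hat\eta$ of (1), and let $\theta=k/(k+\hat\Gamma(\hat\pi))$. By Theorem 1 and Step 3,

$$
g(\hat\sigma)\ge\theta\hat g(\hat\pi)-8\beta\big(k+\theta\hat\Gamma(\hat\pi)\big)\ge k\hat\eta-16k\beta .
$$

By (iv), $\sum_s\hat d^{\pi'}(s)c(s)\ge(1-\alpha)\eta\,\hat\Gamma(\pi')$. Lemma 9, applied to $(\pi',c)$ and to $\emptyset$, then gives

$$
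\hat g(\pi')\ge k\eta+(1-\alpha)\eta\,\hat\Gamma(\pi')-8\beta\big(k+\hat\Gamma(\pi')\big).
$$

Thus $\hat\eta\ge(1-\alpha)\eta-8\beta$. Since $k\eta\le1$, we also have $k\alpha\eta\le2\sqrt{kHL/n}$. Combining these inequalities,

$$
g(\hat\sigma)\ge k\eta-24k\beta-2\sqrt{kHL/n}.
$$

As $24\sqrt8<68$, this proves the bound for $|\pi|\le k$.

*Step 5: longer comparators.* Let $\pi$ be any list with positive gain and finite coverage cost. Put $\eta'=g(\pi)/(k+2\Gamma(\pi))$. For the lottery of Theorem 1 in the true MDP, with $\theta=k/(k+\Gamma(\pi))$,

$$
\mathbb E\big[g(\sigma)-\eta'(k+\Gamma(\sigma))\big]=\theta\big[g(\pi)-\eta'(k+2\Gamma(\pi))\big]=0 .
$$

Some list of size at most $k$ therefore has ratio at least $\eta'$. Hence $\eta\ge\eta'$, which proves the last claim. $\square$
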